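\documentclass[preprint]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{The Exact Complexity of Primal-Dual Fixed Point Methods\\ with General Losses and Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ribeiro and Richt\'arik showed that a relaxed Gauss--Seidel iteration for ridge regression has the asymptotic rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ depends on the largest singular value of the data matrix. We determine the best possible rate for general convex losses and regularizers. It is an explicit function of six parameters: two strong convexity constants, two smoothness constants and the two extreme singular values. Stationary fixed point methods attain this rate, with non-asymptotic bounds. No deterministic or randomized method based on products with the matrix and its transpose does better, even if it knows the loss and the regularizer and multiplies many vectors at once. The resulting complexity is exact up to an additive constant.
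\end{abstract}

\begin{keyword}
Primal-dual methods \sep fixed point methods \sep ridge regression \sep lower bounds.
\end{keyword}
\end{frontmatter}

\section{Introduction}
Let $A\in\R^{d\times N}$ be a data matrix, and let $g_1$ and $g_2$ be closed proper convex functions on $\R^d$ and $\R^N$. We study the {\em primal} and {\em dual} problems
\[
\min_{w\in\R^d}P(w)=g_1(w)+g_2^*(-A^\top w),\qquad
\max_{\alpha\in\R^N}D(\alpha)=-g_1^*(A\alpha)-g_2(\alpha).
\]
Here $g_1$ is the regularizer and the Fenchel conjugate $g_2^*$ is the loss. Up to scaling, ridge regression with $n$ observations is the case
\begin{equation}\label{ridge}
g_1(w)=\tfrac{\lambda n}{2}\|w\|^2,\qquad g_2(\alpha)=\tfrac12\|\alpha\|^2-y^\top\alpha .
\end{equation}
We work under three assumptions.
\begin{itemize}
\item[(A1)] Each $g_i$ is $\mu_i$-strongly convex and $L_i$-smooth, with $0\le\mu_i<L_i\le\infty$. If $L_i=\infty$, then $g_i$ may be nonsmooth and may take the value $+\infty$.
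\item[(A2)] The $\min\{d,N\}$ singular values of $A$ lie in $[\sigma_-,\sigma_+]$, where $\sigma_-\ge0$ and $\sigma_+>0$.
\item[(A3)] We put $L_1=\infty$ if $d<N$ and $L_2=\infty$ if $d>N$, and require
\[
\delta_1=\mu_1+\sigma_-^2/L_2>0,\qquad \delta_2=\mu_2+\sigma_-^2/L_1>0 .
\]
\end{itemize}
The numbers $\delta_1$ and $\delta_2$ are strong convexity constants of $P$ and $-D$. Our lower bound shows that the convention in (A3) loses nothing. We call the parameters {\em two-sided} if $L_1,L_2<\infty$ and $\sigma_->0$, and {\em one-sided} otherwise. Every non-square matrix falls in the one-sided case.

\medskip
{\noindent\bf Optimality conditions.} A pair $x=(w,\alpha)$ solves both problems if
\begin{equation}\label{opt}
A\alpha\in\partial g_1(w),\qquad -A^\top w\in\partial g_2(\alpha).
\end{equation}
We regard $g_1$ and $g_2$ as simple and count accesses to $A$. A {\em sweep of width $B$} consists of at most $B$ matrix-vector products with $A$, followed by at most $B$ with $A^\top$.

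\medskip
{\noindent\bf Fixed point methods.} For \eqref{ridge}, Ribeiro and Richt\'arik \cite{RR} analyzed a deterministic version of Quartz \cite{Quartz}:
\begin{equation}\label{quartz}
p^k=(1-\theta)p^{k-1}+\tfrac{\theta}{\lambda n}Aq^{k-1},\qquad
q^k=(1-\theta)q^{k-1}+\theta(y-A^\top p^k).
\end{equation}
By their main theorem, the best asymptotic rate of \eqref{quartz} is
\begin{equation}\label{rho}
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{attained at }\theta=1-\rho,
\end{equation}
with $\kappa=1+\|A\|^2/(\lambda n)$. The proof computes eigenvalues, so it is confined to quadratic problems. The rate also takes no advantage of $\sigma_-$. We ask what the best rate per sweep is on the whole class (A1)--(A3).

\subsection{Contributions and literature review}
The answer is again \eqref{rho}, with a different condition number. In the one-sided case
\begin{equation}\label{k1}
\kappa=\frac{\sigma_+^2+\mu_1\mu_2}{\delta_1\delta_2}.
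\end{equation}
In the two-sided case $\kappa$ is the larger root of
\begin{multline}\label{k2}
\big[(\sigma_-^2+\mu_1\mu_2)\kappa-\sigma_+^2-\mu_1\mu_2\big]
\big[(\sigma_-^2+L_1L_2)\kappa-\sigma_+^2-L_1L_2\big]\\
=\sigma_-^2(L_1-\mu_1)(L_2-\mu_2)\,\kappa(\kappa-1).
\end{multline}
Theorem~\ref{main} gives methods whose primal and dual errors after $k$ sweeps are at most an explicit constant times $\rho^k$. The width is one in the one-sided case, where the method contains \eqref{quartz}, and two in the two-sided case. Theorem~\ref{lower} shows that no method of any fixed width has a better rate.

For ridge regression itself, \eqref{quartz} is a successive relaxation method in the sense of Young \cite{Young}, and Chebyshev iteration \cite{GV} already makes optimal use of $\sigma_-$. What is new here concerns losses and regularizers of varying curvature.

For such functions, accelerated primal-dual rates in terms of $\sigma_+$, $\mu_1$ and $\mu_2$ go back to Chambolle and Pock \cite{CP}; see also \cite{SPDHG}. Strong convexity coming from $\sigma_-$ is exploited in \cite{WX,KGR,Dirren,LG}. Kovalev and Borodich \cite{KB} identified $\sigma_+(\delta_1\delta_2)^{-1/2}\log(1/\varepsilon)$ as the optimal order of the number of products for smooth ill-conditioned problems. These works leave a constant factor in the exponent undetermined.

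When $d<N$, the number \eqref{k1} is the usual condition number of the primal problem. The triple momentum method \cite{TM} has rate $1-1/\sqrt\kappa$, which is optimal for a gradient oracle \cite{DT}; see \cite{UTDT} for composite problems. Our rate asymptotically halves the corresponding number of products.

The closest exact rate is due to Brice\~no-Arias and Rold\'an \cite{BR}. For $A=I$ they obtain our $\rho$ by moving curvature between the two functions in Peaceman--Rachford splitting. Their result, combined with the lifting of O'Connor and Vandenberghe \cite{OV}, also gives our rate for $\sigma_-=0$. We claim no novelty for the upper bound in these two cases. To our knowledge, the exact rate for $0<\sigma_-<\sigma_+$ was not known.

Our analysis uses exponentially weighted passivity, as in \cite{LRP,SE}. The design replaces constants by lossless transfer functions, an idea suggested by wave digital filters \cite{Fettweis}. The lower bound combines a chain construction in the tradition of \cite{Nem} with replicated, randomly rotated instances, as in \cite{Chewi}. For linear systems see also \cite{DEM}.

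\subsection{Outline}
Section~\ref{s2} rewrites \eqref{opt}. Section~\ref{s3} gives a convergence criterion for fixed point methods with memory. Section~\ref{s4} constructs the accelerated methods and proves the main theorem. Section~\ref{s5} proves the lower bound, and Section~\ref{s6} concludes.

\section{Coupled and Separable Optimality Conditions}\label{s2}
Subscripts $1$ and $2$ denote the primal and dual parts of a vector in $\R^{d+N}$. Put
\[
h_i=g_i-\tfrac{\mu_i}{2}\|\cdot\|^2,\quad c_i=\frac1{L_i-\mu_i},\quad
C=\diag(c_1I,c_2I),\quad m=\mu_1\mu_2 ,
\]
and $h(x)=h_1(x_1)+h_2(x_2)$. Each $h_i$ is convex and $(L_i-\mu_i)$-smooth. By monotonicity and cocoercivity \cite{BC}, any $e_i\in\partial h_i(x_i)$ and $e_i'\in\partial h_i(x_i')$ satisfy
\begin{equation}\label{coco}
\ip{e_i-e_i'}{\,x_i-x_i'-c_i(e_i-e_i')}\ge0 .
\end{equation}

\subsection{A coupled system}
Condition \eqref{opt} says that some $e=(u,v)\in\partial h(x)$ satisfies
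\begin{equation}\label{coupled}
Mx=-e,\qquad M=\begin{pmatrix}\mu_1I&-A\\A^\top&\mu_2I\end{pmatrix}.
\end{equation}
We measure initial errors by the quadratic form
\[
R(x)=\mu_1\|w\|^2+\mu_2\|\alpha\|^2+\ip{Mx}{CMx}.
\]
This form is positive definite. Indeed, suppose $R(x)=0$, so that $\mu_1w=0$ and $\mu_2\alpha=0$. If $\mu_1=0$, then (A3) gives $c_2>0$, $\sigma_->0$ and $d\le N$. Hence $A^\top w=0$, and again $w=0$. Likewise $\alpha=0$. Since $R(x)=\ip{Mx}{x+CMx}$, it follows that $M$ is invertible.

\subsection{A separable system}
Eliminating one variable from each row of \eqref{coupled} gives
\begin{equation}\label{separable}
(mI+AA^\top)w=-\mu_2u-Av,\qquad (mI+A^\top A)\alpha=-\mu_1v+A^\top u .
\end{equation}

\subsection{Compact form}
The following step is the only operation we perform on $g_1$ and $g_2$.

\begin{lemma}\label{local}
For every $z>0$ and every vector $r$, exactly one pair $(x_i,e_i)$ satisfies
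\[
x_i+(z-c_i)e_i=r,\qquad e_i\in\partial h_i(x_i).
\]
\end{lemma}
\begin{proof}
Uniqueness follows from \eqref{coco}. For existence, let $\tau=z-c_i$ and minimize $\frac12\|x_i-r\|^2+\tau h_i(x_i)$. If $\tau>0$, this is a proximal step. If $\tau\le0$, then $c_i>0$ and $|\tau|(L_i-\mu_i)<1$, so the function is differentiable and strongly convex.
\end{proof}

Note that the step size $\tau$ may be negative when $g_i$ is smooth. The step never involves $A$, and it splits into scalar equations when $g_i$ is separable.

The optimality conditions are equivalent to
\begin{equation}\label{compact}
\boxed{\;x-Ce=-(C+M^{-1})e,\qquad e\in\partial h(x).\;}
\end{equation}
Let $\mathcal B$ be the operator with graph $\{(x-Ce,e):e\in\partial h(x)\}$. It is monotone by \eqref{coco}, and maximal by Lemma~\ref{local} and Minty's theorem. Moreover,
\begin{equation}\label{energy}
\ip{e}{(C+M^{-1})e}=R(M^{-1}e).
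\end{equation}
Thus $\mathcal B^{-1}+C+M^{-1}$ is maximal and strongly monotone, and has exactly one zero \cite{BC}. We denote the unique solution of \eqref{compact} by $x^*=(w^*,\alpha^*)$ and $e^*$.

\section{Primal-Dual Fixed Point Methods with Memory}\label{s3}
We replace the matrix $C+M^{-1}$ in \eqref{compact} by a convolution. Fix $\rho\in(0,1)$. Call a matrix function {\em positive} if it is analytic in the disc $|\zeta|<\rho^{-1/2}$ and its Hermitian part is positive semidefinite there. A series $Z(\zeta)=\sum_{l\ge0}Z_l\zeta^l$ with real coefficients is {\em admissible} if it is positive and
\[
Z(1)=C+M^{-1},\qquad Z_0=\diag(z_1I,z_2I)\quad\text{with }z_1,z_2>0 .
\]

\begin{algorithm}[Fixed point method with memory]\label{alg0}\rm
Set $e^j=0$ for $j\le0$. For $j=1,2,\dots$, use Lemma~\ref{local} in each block to solve
\[
x^j-Ce^j=-\sum_{l\ge0}Z_le^{j-l},\qquad e^j\in\partial h(x^j).
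\]
\end{algorithm}

All our methods start at the origin. Another starting point is handled by a translation, which adds linear terms to the $g_i$ and costs one sweep.

\subsection{Convergence analysis}

\begin{theorem}\label{general}
Let $Z$ be admissible and put $\Gamma_i=\frac{4}{1-\rho}\,(z_i+c_i^2/z_i)$. For all $j\ge1$ and $i=1,2$,
\[
\|x_i^j-x_i^*\|^2\le\Gamma_i\,\rho^jR(x^*),\qquad
\|e_i^j-e_i^*\|^2\le\frac{4\rho^jR(x^*)}{(1-\rho)z_i}.
\]
\end{theorem}
\begin{proof}
Write $(Z*s)^j=\sum_{l\ge0}Z_ls^{j-l}$. For a finitely supported real sequence $s$, Parseval's identity on the circle $|\zeta|=r<\rho^{-1/2}$ gives $\sum_jr^{2j}\ip{s^j}{(Z*s)^j}\ge0$. Letting $r\uparrow\rho^{-1/2}$, we obtain
\begin{equation}\label{passive}
\sum_{j\in\mathbb Z}\rho^{-j}\ip{s^j}{(Z*s)^j}\ge0 .
\end{equation}
Since $\sum_l\|Z_l\|<\infty$, dominated convergence extends \eqref{passive} to bounded sequences that vanish for all large positive $j$.

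Let $\tilde e^j=e^j-e^*$ and $\tilde x^j=x^j-x^*$. For $j\le0$, identity \eqref{energy} gives $\ip{\tilde e^j}{(Z*\tilde e)^j}=R(x^*)$. For $j\ge1$ we have $(Z*\tilde e)^j=-(\tilde x^j-C\tilde e^j)$, so the same inner product is nonpositive by \eqref{coco}.

Fix $J\ge1$ and let $f=\sum_{l\ge1}Z_l\tilde e^{J-l}$. Apply \eqref{passive} with $s^j=\tilde e^j$ for $j<J$, with $s^J=-\frac12Z_0^{-1}f$, and with $s^j=0$ for $j>J$. The result is
\[
0\le\frac{R(x^*)}{1-\rho}-\frac{\rho^{-J}}4\ip{f}{Z_0^{-1}f},
\qquad\text{so}\qquad
\|f_i\|^2\le\frac{4z_i\rho^JR(x^*)}{1-\rho}.
\]
Now $-f_i=(\tilde x_i^J-c_i\tilde e_i^J)+z_i\tilde e_i^J$, and the two summands have a nonnegative inner product. Therefore
\[
\|\tilde x_i^J-c_i\tilde e_i^J\|^2+z_i^2\|\tilde e_i^J\|^2\le\|f_i\|^2 .
\]
This bounds $\tilde e_i^J$. By Cauchy--Schwarz it also gives $\|\tilde x_i^J\|^2\le(1+c_i^2/z_i^2)\|f_i\|^2$.
\end{proof}

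\subsection{The Gauss--Seidel subsequence}\label{gs}
Suppose the diagonal blocks of $Z$ are even in $\zeta$ and the off-diagonal blocks are odd. Then the equations for
\[
(w^k,u^k)=(x_1^{2k-1},e_1^{2k-1}),\qquad(\alpha^k,v^k)=(x_2^{2k},e_2^{2k})
\]
involve no other terms of the sequence, and they determine these terms uniquely. We need only compute this half of the iterates.

\section{Accelerated Primal-Dual Fixed Point Methods}\label{s4}
We first choose the parameters.

\begin{lemma}\label{param}
There is a unique $t>0$ such that the numbers
\[
\psi=m+\sigma_-^2(1+t)-\sigma_+^2t,\qquad \nu_1=c_2\psi,\qquad\nu_2=c_1\psi
\]
satisfy $\psi\ge0$ and
\begin{equation}\label{teq}
(\mu_1+\nu_1)(\mu_2+\nu_2)=\sigma_+^2t .
\end{equation}
We have $\psi=0$ if and only if $\sigma_-=0$. The number $\kappa=1+1/t$ is given by \eqref{k1} or \eqref{k2}. In the one-sided case, $\nu_i=(1+t)(\delta_i-\mu_i)$ and $\nu_1\nu_2=0$.
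\end{lemma}
\begin{proof}
By (A3), both $\psi$ and the left side of \eqref{teq} are positive at $t=0$. Both are nonincreasing in $t$ as long as $\psi\ge0$. If $\sigma_-=\sigma_+$, they are constant. Otherwise $\psi$ has a zero, where the left side equals $m=\sigma_+^2t-\sigma_-^2(1+t)\le\sigma_+^2t$, with equality exactly when $\sigma_-=0$. This proves the first two claims.

If $L_1=\infty$, then \eqref{teq} reads $(1+c_2\mu_2)\psi=\sigma_-^2(1+t)$. Hence $\nu_1=(1+t)\sigma_-^2/L_2$ and $\nu_2=0$. The case $L_2=\infty$ is symmetric, and $\sigma_-=0$ gives $\nu_1=\nu_2=0$. In all three cases \eqref{teq} becomes $(1+t)\delta_1\delta_2=t(\sigma_+^2+m)$, which is \eqref{k1}.

In the two-sided case, multiplying \eqref{teq} by $(L_1-\mu_1)(L_2-\mu_2)$ gives
\[
\psi\,(\psi+L_1L_2-m)=\sigma_-^2(1+t)(L_1-\mu_1)(L_2-\mu_2).
\]
Division by $t^2$ yields \eqref{k2}. The left side of \eqref{k2} minus the right side is a quadratic with leading coefficient $L_1L_2\delta_1\delta_2>0$. It is nonpositive at $(\sigma_+^2+m)/(\sigma_-^2+m)$, and $\kappa$ exceeds this number because $\psi>0$. So $\kappa$ is the larger root.
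\end{proof}

From now on $\rho$ and $\theta$ are given by \eqref{rho} with this $\kappa$. Thus
\begin{equation}\label{trho}
t=\frac{(1-\rho)^2}{4\rho},\qquad 1+t=\frac{(1+\rho)^2}{4\rho}.
\end{equation}
Define
\[
\beta_0=\frac{\sigma_+^2t-m}{1+t},\qquad\beta_i=\frac{\nu_i}{1+t}\quad(i=1,2).
\]
Then $m+\beta_0=(m+\sigma_+^2)/\kappa>0$, and $\mu_i+\beta_i>0$ by \eqref{teq}. In the one-sided case $\mu_i+\beta_i=\delta_i$ and $m+\beta_0=\delta_1\delta_2$.

All sequences below vanish for $k\le0$. For a sequence $s$, define its running average and its extrapolation by
\[
\bar s^k=(1-\theta)\bar s^{k-1}+\theta s^k,\qquad
(\mathsf Es)^k=\frac{s^k-\rho s^{k-1}}{1-\rho}.
\]
Both methods keep auxiliary vectors $p^k\in\R^d$ and $q^k\in\R^N$, tied to the iterates by
\begin{align}
w^k&=\frac{p^k+\rho p^{k-1}+2\rho c_1(u^k-\bar u^{k-1})}{1+\rho},& u^k&\in\partial h_1(w^k),\label{link1}\\
\alpha^k&=\frac{q^k+\rho q^{k-1}+2\rho c_2(v^k-\bar v^{k-1})}{1+\rho},& v^k&\in\partial h_2(\alpha^k).\label{link2}
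\end{align}
The first method is based on \eqref{coupled} and the second on \eqref{separable}.

\begin{algorithm}[Coupled method, one-sided case]\label{alg1}\rm
For $k=1,2,\dots$, find $(p^k,w^k,u^k)$ from \eqref{link1} and
\[
p^k=(1-\theta)p^{k-1}+\frac{\theta}{\delta_1}\big(Aq^{k-1}+\beta_1\bar p^{k-1}-u^k\big).
\]
Then find $(q^k,\alpha^k,v^k)$ from \eqref{link2} and
\[
q^k=(1-\theta)q^{k-1}+\frac{\theta}{\delta_2}\big(-A^\top p^k+\beta_2\bar q^{k-1}-v^k\big).
\]
\end{algorithm}

\begin{algorithm}[Separable method, two-sided case]\label{alg2}\rm
For $k=1,2,\dots$, find $(p^k,w^k,u^k)$ from \eqref{link1} and
\[
(m+\beta_0)(\mathsf E^2p)^k+(\mu_2+\beta_2)(\mathsf Eu)^k
=\beta_0p^{k-1}+\beta_2\bar u^{k-1}-A(v^{k-1}+A^\top p^{k-1}).
\]
Then find $(q^k,\alpha^k,v^k)$ from \eqref{link2} and
\[
(m+\beta_0)(\mathsf E^2q)^k+(\mu_1+\beta_1)(\mathsf Ev)^k
=\beta_0q^{k-1}+\beta_1\bar v^{k-1}+A^\top(u^k-Aq^{k-1}).
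\]
\end{algorithm}

In either method, substituting $p^k$ into \eqref{link1} and $q^k$ into \eqref{link2} gives the step of Lemma~\ref{local}, with
\begin{equation}\label{zi}
z_1=\frac1{\sqrt\kappa}\Big(c_1+\frac{\mu_2+\beta_2}{m+\beta_0}\Big),\qquad
z_2=\frac1{\sqrt\kappa}\Big(c_2+\frac{\mu_1+\beta_1}{m+\beta_0}\Big).
\end{equation}
So both methods are well defined, and they store $O(d+N)$ numbers besides $A$.

An iteration of Algorithm~\ref{alg1} is one sweep of width one. An iteration of Algorithm~\ref{alg2} is one sweep of width two: it multiplies $q^{k-1}$ and $v^{k-1}+A^\top p^{k-1}$ by $A$, and then $p^k$ and $u^k-Aq^{k-1}$ by $A^\top$.

For \eqref{ridge} with $\mu_1=\lambda n$, $\mu_2=1$ and $L_1=L_2=\infty$, we have $u^k=0$, $v^k=-y$ and $\beta_1=\beta_2=0$. Algorithm~\ref{alg1} is then \eqref{quartz} with the optimal $\theta$, and its output is a weighted mean of two consecutive iterates.

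\subsection{Convergence analysis}
Introduce the scalar functions
\[
a=\frac{1-\rho\zeta^2}{1-\rho},\qquad b=\frac{1+\rho\zeta^2}{1+\rho},\qquad
\varphi=\frac ab,\qquad\gamma=\frac\zeta b,
\]
\[
Y_i=(\mu_i+\nu_i)\varphi-\frac{\nu_i}{\varphi},\qquad F=m+\sigma_+^2t\,(\varphi^2-1).
\]
By \eqref{trho}, $\zeta^2=(1+t)b^2-ta^2$. Together with \eqref{teq}, this gives
\begin{gather}
\gamma^2=1+t-t\varphi^2,\qquad Y_1Y_2=F+\nu_1\nu_2(\varphi^{-2}-1),\label{id1}\\
bY_i=(\mu_i+\beta_i)a-\beta_i\zeta^2/a,\qquad b^2F=(m+\beta_0)a^2-\beta_0\zeta^2 .\label{id2}
\end{gather}
Our candidate is the rational matrix function
\begin{equation}\label{Z}
Z=\frac C\varphi+
\begin{pmatrix}FI+\gamma^2AA^\top&0\\0&FI+\gamma^2A^\top A\end{pmatrix}^{-1}
\begin{pmatrix}Y_2I&\gamma A\\-\gamma A^\top&Y_1I\end{pmatrix}.
\end{equation}
Since $\varphi(0)=\sqrt\kappa$, it follows from \eqref{id2} that $Z$ is regular at $0$ and $Z_0=\diag(z_1I,z_2I)$, with $z_i$ as in \eqref{zi}. It also has the parity required in Section~\ref{gs}.

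\begin{lemma}\label{realize}
Algorithms~\ref{alg1} and~\ref{alg2} generate the Gauss--Seidel subsequence of Algorithm~\ref{alg0} with $Z$ given by \eqref{Z}.
\end{lemma}
\begin{proof}
Represent a sequence $s$ by the formal series $\hat s=\sum_ks^k\zeta^{2k-1}$ if it is primal, and by $\hat s=\sum_ks^k\zeta^{2k}$ if it is dual. Then $\mathsf E$ is multiplication by $a$, and averaging is division by $a$. We have $\frac{2\rho}{1+\rho}(1-\zeta^2/a)=1-1/\varphi$, so \eqref{link1} and \eqref{link2} become
\begin{equation}\label{linkhat}
\hat w-c_1\hat u=b\hat p-c_1\hat u/\varphi,\qquad
\hat\alpha-c_2\hat v=b\hat q-c_2\hat v/\varphi .
\end{equation}
By \eqref{id2}, the recurrences of Algorithm~\ref{alg2}, divided by $b$, read
\begin{equation}\label{sephat}
\begin{aligned}
(FI+\gamma^2AA^\top)\,b\hat p&=-Y_2\hat u-\gamma A\hat v,\\
(FI+\gamma^2A^\top A)\,b\hat q&=-Y_1\hat v+\gamma A^\top\hat u .
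\end{aligned}
\end{equation}
Those of Algorithm~\ref{alg1} read
\[
Y_1\,b\hat p-\gamma A\,b\hat q=-\hat u,\qquad \gamma A^\top b\hat p+Y_2\,b\hat q=-\hat v .
\]
In the one-sided case $Y_1Y_2=F$, so elimination gives \eqref{sephat} again. Finally, \eqref{linkhat} and \eqref{sephat} say that $\hat x-C\hat e=-Z\hat e$. These are the equations of the Gauss--Seidel subsequence.
\end{proof}

It remains to show that $Z$ is admissible. We reduce this to one elementary positive function.

\begin{lemma}\label{line}
Let $0<\omega\le t^{-1/2}$. For $|\zeta|<\rho^{-1/2}$, the matrix
\[
W_\omega=\begin{pmatrix}\varphi&-\omega\gamma\\\omega\gamma&\varphi\end{pmatrix}
\]
has a positive definite Hermitian part. Consequently $W_\omega^{-1}$ and $1/\varphi$ are positive.
\end{lemma}
\begin{proof}
Put $s=\sqrt\rho\,\zeta$, so that $|s|<1$. Then
\[
\operatorname{Re}\varphi=\sqrt\kappa\,\frac{(1-|s|^2)(1+|s|^2)}{|1+s^2|^2},\qquad
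\operatorname{Im}\gamma=\sqrt{1+t}\,\frac{(1-|s|^2)\,2\operatorname{Im}s}{|1+s^2|^2}.
\]
The Hermitian part has eigenvalues $\operatorname{Re}\varphi\pm\omega\operatorname{Im}\gamma$. They are positive because $\omega\sqrt{1+t}\le\sqrt\kappa$ and $2|s|<1+|s|^2$.
\end{proof}

\begin{lemma}\label{admissible}
The function \eqref{Z} is admissible.
\end{lemma}
\begin{proof}
In a basis of singular vectors of $A$, the matrix $Z$ splits into scalars, acting on $\ker A^\top$ and $\ker A$, and one $2\times2$ block for each positive singular value. We check positivity and the value at $\zeta=1$ block by block.

If $\ker A^\top\ne\{0\}$, then $d>N$ or $\sigma_-=0$. In either case $\nu_1=0$ and $\mu_1>0$. By \eqref{id1}, the scalar acting on $\ker A^\top$ is
\[
c_1/\varphi+Y_2/F=(c_1+1/\mu_1)/\varphi .
\]
It is positive and equals $c_1+1/\mu_1$ at $\zeta=1$. The same argument applies to $\ker A$.

For a singular value $\sigma>0$ the block is
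\[
Z_\sigma=\frac{\diag(c_1,c_2)}\varphi+\frac1Q\begin{pmatrix}Y_2&\sigma\gamma\\-\sigma\gamma&Y_1\end{pmatrix},
\qquad Q=F+\sigma^2\gamma^2 .
\]
At $\zeta=1$ we have $\varphi=\gamma=1$, $Y_i=\mu_i$ and $Q=m+\sigma^2$. So $Z_\sigma(1)$ is the corresponding block of $C+M^{-1}$.

By \eqref{id1}, $Q=Q_0(1+\eta\varphi^2)$, where
\[
Q_0=m+\sigma^2(1+t)-\sigma_+^2t=\psi+(1+t)(\sigma^2-\sigma_-^2),\qquad
\eta=\frac{t(\sigma_+^2-\sigma^2)}{Q_0}.
\]
Here $Q_0\ge\psi$. Also $Q_0>0$, because $\psi=0$ forces $\sigma_-=0$. Hence $\eta\ge0$. Using $\frac1{\varphi Q}=\frac1{Q_0\varphi}-\frac{\eta\varphi}Q$ together with $\nu_1=c_2\psi$ and $\nu_2=c_1\psi$, we find
\begin{equation}\label{split}
Z_\sigma=\Big(1-\frac\psi{Q_0}\Big)\frac{\diag(c_1,c_2)}\varphi
+\frac1Q\begin{pmatrix}n_2\varphi&\sigma\gamma\\-\sigma\gamma&n_1\varphi\end{pmatrix},
\end{equation}
where $n_i=\mu_i+(1+\eta)\nu_i>0$. The first term is positive.

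For the second term, define $\omega>0$ by $\omega^{-2}=t+(1+t)\eta\ge t$. From $(1+\eta)^2\ge1+\eta$, from \eqref{teq}, and from $(1+\eta)Q_0=m+\sigma^2$, we get
\begin{equation}\label{key}
n_1n_2\ge m+(1+\eta)(\sigma_+^2t-m)=m+(1+\eta)\big(\sigma^2(1+t)-Q_0\big)=\frac{\sigma^2}{\omega^2}.
\end{equation}
Moreover, $\det W_\omega=\varphi^2+\omega^2\gamma^2=\omega^2(1+t)Q/Q_0$. By Lemma~\ref{line}, $Q$ has no zero in the disc, and
\[
\frac{\omega^2(1+t)}{Q_0}\,W_\omega^{-1}=\frac1Q\begin{pmatrix}\varphi&\omega\gamma\\-\omega\gamma&\varphi\end{pmatrix}
\]
is positive. So is its diagonal entry $\varphi/Q$. Multiply this matrix on both sides by $\diag\big(\sqrt{n_2},\,\sigma/(\omega\sqrt{n_2})\big)$. The result is positive, and it equals the second term of \eqref{split} with $n_1$ replaced by $\sigma^2/(\omega^2n_2)$. By \eqref{key}, restoring $n_1$ adds a nonnegative multiple of $\diag(0,\varphi/Q)$, which preserves positivity.
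\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Assume (A1)--(A3). Let $\kappa$ be given by \eqref{k1} or \eqref{k2}, and let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Run Algorithm~\ref{alg1} in the one-sided case and Algorithm~\ref{alg2} in the two-sided case. Then, for every $k\ge1$,
\[
\|w^k-w^*\|^2\le\Gamma_1\,\rho^{2k-1}R(x^*),\qquad
\|\alpha^k-\alpha^*\|^2\le\Gamma_2\,\rho^{2k}R(x^*),
\]
where $\Gamma_i=\frac4{1-\rho}(z_i+c_i^2/z_i)$ and $z_i$ is defined in \eqref{zi}. If $L_i=\infty$, then $\Gamma_i=4/((1+\rho)\delta_i)$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{realize} and~\ref{admissible} with Theorem~\ref{general}. If $L_i=\infty$, then $c_i=0$ and $z_i=1/(\sqrt\kappa\,\delta_i)$, which gives the last formula.
\end{proof}

\subsection{Complexity results}
Since $\log(1/\rho)\ge2/\sqrt\kappa$, both squared errors fall below $\varepsilon R(x^*)$ within
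\[
\frac{\sqrt\kappa}{4}\log\frac1\varepsilon+O(1)
\]
sweeps. Here and below, $O(1)$ depends only on the six parameters.

If $\mu_1,\mu_2>0$, the same estimate holds for the duality gap. Indeed, $g_i^*$ is then $1/\mu_i$-smooth, so for $e\in\partial h(x)$,
\[
P(w)-D(\alpha)\le\sum_{i=1}^2\frac{\|(e+Mx)_i\|^2}{2\mu_i}.
\]
The vector $e+Mx=(e-e^*)+M(x-x^*)$ is controlled by Theorem~\ref{general}.

Table~\ref{tab} lists some special cases. The first row is the rate of \cite{RR}, now non-asymptotic and valid for all strongly convex $g_1$ and $g_2$. For ridge regression with $d\le N$ and $\sigma_->0$, every finite $L_2>1$ gives a strictly better rate than \cite{RR}. As $L_2\downarrow1$ this rate tends to that of Chebyshev iteration, although the constants in Theorem~\ref{main} grow.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{|l|c|}
\hline
Parameters & Condition number $\kappa$\\\hline
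$\sigma_-=0$, or $L_1=L_2=\infty$ & $1+\dfrac{\sigma_+^2}{\mu_1\mu_2}$\\\hline
$d<N$ & $\dfrac{\mu_1+\sigma_+^2/\mu_2}{\mu_1+\sigma_-^2/L_2}$\\\hline
$d>N$ & $\dfrac{\mu_2+\sigma_+^2/\mu_1}{\mu_2+\sigma_-^2/L_1}$\\\hline
Two-sided, $\sigma_-=\sigma_+=1$ (as in \cite{BR}) & $\dfrac{(1+\mu_1\mu_2)(1+L_1L_2)}{(1+\mu_1L_2)(1+\mu_2L_1)}$\\\hline
Two-sided, $\mu_1=\mu_2=0$, $\ell=\sigma_+\sqrt{L_1L_2}$ &
$1+\dfrac{\big(\ell+\sqrt{\ell^2+4\sigma_-^2(\sigma_+^2-\sigma_-^2)}\,\big)^2}{4\sigma_-^4}$\\\hline
\end{tabular}
\caption{Special cases. In each row the optimal rate per sweep is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.}
\label{tab}
\end{table}

\section{A Matching Lower Bound}\label{s5}
In this section a {\em method} is any measurable, possibly randomized, procedure that knows $g_1$, $g_2$ and the six parameters, and accesses $A$ only through sweeps. It may choose every vector adaptively. We make no linear span assumption.

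\subsection{A hard instance}
Index the coordinates of $\R^J$ modulo $J$. Let $(Sf)_j=f_{j+1}$ and $S_\pm=(I\pm S)/2$. Each of $w$ and $\alpha$ consists of two blocks in $\R^J$, and we set
\begin{equation}\label{inst}
A^\top=\begin{pmatrix}\sigma_+S_-&\sigma_-S_+\\\sigma_-S_+&\sigma_+S_-\end{pmatrix},\qquad
g_i(x',x'')=\frac{\mu_i}2\|x'\|^2+\frac{L_i}2\|x''\|^2+\ip{l_i}{(x',x'')}.
\end{equation}
If $L_i=\infty$, the middle term stands for the constraint $x''=0$.

To obtain an instance with $d<N$, delete the second primal block, which is fixed at zero because $L_1=\infty$. The remaining $g_1$ is $L$-smooth for every $L>\mu_1$. This is why the convention in (A3) loses nothing. For $d>N$, delete the second dual block instead.

\begin{lemma}\label{hard}
These instances satisfy (A1)--(A3). Let $f=(1,\rho,\dots,\rho^{J-1})$. One can choose $l_1$ supported at index $0$ of each block, and $l_2$ at index $-1$, so that
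\[
w^*=(\xi_1f,\xi_2f),\qquad\alpha^*=\sqrt\rho\,(\chi_1f,\chi_2f).
\]
The numbers $\xi_i$ and $\chi_i$ depend only on the six parameters, and $\xi_1\chi_1\ne0$.
\end{lemma}
\begin{proof}
We have $S_-^\top S_++S_+^\top S_-=0$ and $S_-^\top S_-+S_+^\top S_+=I$, and all these matrices commute. Hence
\[
AA^\top=A^\top A=\diag(H,H),\qquad H=\sigma_+^2S_-^\top S_-+\sigma_-^2S_+^\top S_+ ,
\]
and the spectrum of $H$ lies in $[\sigma_-^2,\sigma_+^2]$. After a deletion, the smaller Gram matrix is $H$. This proves the first claim.

Put $s=\sigma_+\sqrt t$, $r=\sigma_-\sqrt{1+t}$ and $m_i=\mu_i+\nu_i$. Then $s^2=m_1m_2$ and $\psi=m+r^2-s^2$. Take
\[
\xi_1=\sqrt{m_2},\quad\xi_2=-\frac{\nu_2}r\sqrt{m_1},\quad
\chi_1=-\sqrt{m_1},\quad\chi_2=-\frac{\nu_1}r\sqrt{m_2}.
\]
If $r=0$, then $\nu_1=\nu_2=0$, and we read both quotients as zero. Note that $\xi_2=0$ if $L_1=\infty$ and $\chi_2=0$ if $L_2=\infty$, as the constraints require.

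By \eqref{trho}, away from index $-1$ we have
\[
S_-f=\sqrt{\rho t}\,f,\qquad S_+f=\sqrt{\rho(1+t)}\,f,
\]
and away from index $0$ we have
\[
S_-^\top f=-\sqrt{t/\rho}\,f,\qquad S_+^\top f=\sqrt{(1+t)/\rho}\,f .
\]
The vectors $l_1$ and $l_2$ can absorb any discrepancy at those indices. So \eqref{opt} reduces to
\begin{align*}
\mu_1\xi_1&=-s\chi_1+r\chi_2,& L_1\xi_2&=r\chi_1-s\chi_2,\\
\mu_2\chi_1&=-s\xi_1-r\xi_2,& L_2\chi_2&=-r\xi_1-s\xi_2,
\end{align*}
where an equation with $L_i=\infty$ is omitted. The two equations on the left hold by substitution. Those on the right are trivial if $r=0$. Otherwise they become $L_1\nu_2+\nu_1m_2=r^2$ and $L_2\nu_1+\nu_2m_1=r^2$. Since $L_1\nu_2=\psi+\mu_1\nu_2$ and $L_2\nu_1=\psi+\mu_2\nu_1$, both left sides equal $\psi+m_1m_2-m=r^2$.
\end{proof}

\subsection{Arbitrary methods}

\begin{theorem}\label{lower}
Fix one of the shapes $d<N$, $d=N$, $d>N$, and parameters as in (A1)--(A3). For all integers $k,B\ge1$ and every $\epsilon\in(0,1)$, there are dimensions of that shape with the following property. For every method that outputs $(w,\alpha)$ after $k$ sweeps of width $B$, some instance satisfies
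\[
\mathbb E\min\left\{\frac{\|w-w^*\|^2}{\|w^*\|^2},\ \frac{\|\alpha-\alpha^*\|^2}{\|\alpha^*\|^2}\right\}\ge(1-\epsilon)\,\rho^{2k}.
\]
On this instance, $\|\alpha^*\|/\|w^*\|$ is a positive constant depending only on the six parameters.
\end{theorem}
\begin{proof}
We replicate the instance of Lemma~\ref{hard} and rotate it at random. Replace each block $\R^J$ by $\R^J\otimes\R^K$, viewed as the space of $J\times K$ matrices. Fix a unit vector $o\in\R^K$. Let $U$ and $V$ be block diagonal, with independent Haar orthogonal blocks. Use the data
\[
U(A\otimes I_K)V^\top,\qquad U(l_1\otimes o),\qquad V(l_2\otimes o).
\]
The quadratic terms and constraints in \eqref{inst} are invariant under $U$ and $V$. So the new instance lies in the class, and its solution is $U(w^*\otimes o)$, $V(\alpha^*\otimes o)$.

The interaction can be simulated by evaluating each Haar block $O$, or its transpose, on adaptively chosen vectors. The linear terms require evaluations of $O$. A product with the data matrix requires transposed evaluations on the input side, multiplication by $A\otimes I_K$ or its transpose, and evaluations on the output side. At the end we also evaluate $U^\top w$ and $V^\top\alpha$. In total there are at most $T=4(kB+1)$ transposed evaluations.

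Let $\mathcal H_O$ be the subspace on which $O$ has been revealed. By invariance of Haar measure, conditionally on the past the maps $O:\mathcal H_O^\perp\to(O\mathcal H_O)^\perp$ are independent uniform isometries. Evaluating $Oz$ adds $z$ to $\mathcal H_O$. Evaluating $O^\top z$ returns a vector of $\mathcal H_O$ plus a multiple of a uniform unit vector of $\mathcal H_O^\perp$, and adds the result to $\mathcal H_O$. We may generate that unit vector by projecting a fresh standard Gaussian $J\times K$ matrix onto $\mathcal H_O^\perp$ and normalizing.

Draw these $T$ Gaussian matrices in advance, and let $\mathcal Z\subset\R^K$ be the span of all their rows. Its law is rotation invariant, so
\begin{equation}\label{dist}
\mathbb E\operatorname{dist}(o,\mathcal Z)^2\ge1-TJ/K .
\end{equation}

We maintain index sets $I_1$ and $I_2$ with the following property. If $O$ is a block of $U$, every matrix in $\mathcal H_O$ has all its rows with index outside $I_1$ in $\mathcal Z$. The same holds for the blocks of $V$ with $I_2$. After the linear terms are revealed, we can take $I_1=\{0\}$ and $I_2=\{-1\}$. Transposed evaluations preserve the property. By \eqref{inst}, products with the data matrix replace $I_1$ by $I_1\cup I_2\cup(I_2+1)$. Products with its transpose replace $I_2$ by $I_2\cup I_1\cup(I_1-1)$. After $k$ sweeps, both sets lie in $\{-k-1,\dots,k-1\}$.

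Therefore rows $k,\dots,J-k-2$ of each block of $U^\top w$ and $V^\top\alpha$ lie in $\mathcal Z$. By Lemma~\ref{hard}, both relative squared errors are at least
\[
\operatorname{dist}(o,\mathcal Z)^2\,\frac{\sum_{j=k}^{J-k-2}\rho^{2j}}{\sum_{j=0}^{J-1}\rho^{2j}}.
\]
The fraction tends to $\rho^{2k}$ as $J\to\infty$. Choose $J$ large, then $K$ large, and apply \eqref{dist}. The claimed bound then holds on average over $(U,V)$, and hence for some fixed $(U,V)$.
\end{proof}

\begin{corollary}\label{exact}
Fix the shape, the six parameters and a width $B\ge1$, with $B\ge2$ in the two-sided case. The least number of sweeps that guarantees $\mathbb E\|x-x^*\|^2\le\varepsilon R(x^*)$ on all instances, in all dimensions, is
\[
\frac{\log(1/\varepsilon)}{2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}+O(1)\qquad(\varepsilon\to0).
\]
\end{corollary}
\begin{proof}
Theorem~\ref{main} gives the upper bound. The lower bound follows from Theorem~\ref{lower} with $\epsilon=1/2$, because $R(x)/\|x\|^2$ is bounded in terms of the six parameters.
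\end{proof}

\section{Conclusion}\label{s6}
The accelerated rate that Ribeiro and Richt\'arik found for ridge regression is one case of an exact formula for general losses and regularizers. The formula accounts for both extreme singular values and for the curvature bounds of both functions. For non-square data, their iteration attains it once we add running averages and the steps of Lemma~\ref{local}, with no extra matrix-vector products.

Two questions remain open. In the two-sided case, we have not determined the best rate for sweeps of width one. We also do not know whether $\rho$ can always be attained with a single ordinary proximal step per function and sweep, since Lemma~\ref{local} may use a negative step size.

\end{document}
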